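\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\ii}{\mathrm{i}}

\begin{document}
\title[The sharp rate in the $N$-player war of attrition]
{The sharp rate at which the two $N$-player\\ wars of attrition coincide}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Haigh and Cannings introduced two $N$-player versions of the war of attrition: a
dynamic one, where waiting times are chosen again after every exit, and a static
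one, where they are chosen once. Helgesson and Wennberg showed that the two time
evolutions have the same limit when the prizes are sampled from a fixed increasing
$\mathcal C^1$ function.

We allow arbitrary strictly increasing prizes, scaled to have range one, and
compare the equilibrium evolutions in the Wasserstein distance over $L^1(dt)$. We
find a necessary and sufficient condition for this distance to tend to zero, and
another for the static model to have an evolutionarily stable strategy. The main
result is that stability alone forces the models to coincide: the supremum of the
distance over all prize sequences admitting a stable static strategy is
$(\kappa+o(1))(N\log N)^{-1/4}$, with an explicit constant $\kappa$.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

The \emph{war of attrition} was proposed by J.~Maynard Smith \cite{Maynard} as a
model of animal contests that are decided by persistence. Two players wait for a
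prize, and both pay for the time that passes until one of them gives up. The
relevant notion of solution is the \emph{evolutionarily stable strategy}, or ESS,
and the game has exactly one, an exponentially distributed waiting time
\cite{BishopCannings}. In 1989 J.~Haigh and C.~Cannings \cite{HaighCannings}
extended the game to $N$ players, of whom the $k$th to leave receives a prize
$V_k$. In their \emph{dynamic model} the remaining players choose new waiting times
whenever somebody leaves. In their \emph{static model} the first choice is binding.
For increasing prizes the dynamic model has a unique ESS, whereas the static model
may have none.

P.~Helgesson and B.~Wennberg \cite{HW} considered prizes $V_k=V(k/N)$, where $V$ is
a fixed increasing $\mathcal C^1$ function with $V(0)=0$. Their main result is that
in both models the fraction of players who have left by time $t$ tends to
$V^{-1}(t)$. They also proved that the static model has an ESS for convex prizes,
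and that it has none for $V(x)=x^\alpha$, $0<\alpha<1$, once $N$ is large. They
left open the case where $V$ is neither convex nor concave, expecting that large
games then have no ESS.

In this paper the prizes are any strictly increasing sequence with $V_N-V_1=1$, and
the sequences for different $N$ need not be related. Let $D$ be the Wasserstein
distance, over $L^1(dt)$, between the two random equilibrium evolutions. We first
show that the static evolution is always within $O(N^{-1/2})$ of a deterministic
curve, and that $D\to0$ exactly when the prize gaps $V_{k+1}-V_k$ tend to zero
uniformly on $k\le xN$ for each $x<1$ (Theorem~\ref{thm:general}). For smooth prizes
as in \cite{HW}, the exact order of $D$ is $N^{-1/2}$. Next we characterize, for
each $N$, the prize sequences whose static model has an ESS
(Theorem~\ref{thm:ess}). This settles the case left open in \cite{HW}, for all
continuous strictly increasing $V$. Our main result, Theorem~\ref{thm:main}, links
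convergence with stability:
\[
 \sup\{D:\text{the static model has an ESS}\}
 =\frac{\kappa+o(1)}{(N\log N)^{1/4}},
\]
where
\begin{equation}\label{kappa}
 \kappa:=\sup_{0\le a<1}\frac{2}{1-a}\int_a^1
 \Big(\int_a^x\sqrt{y(1-y)}\,dy\Big)^{1/2}dx .
\end{equation}
Numerically $\kappa\approx0.83$. Thus the models coincide in the limit whenever both
predict an evolutionarily stable behavior, with no smoothness assumption and no
limiting prize function. Convex prizes are far from the worst case. We approach the
supremum with staircases whose steps have length of order $\sqrt{N/\log N}$.

Some of the ingredients come from earlier work. The equation for the static
equilibrium, the function $Q$ of Section~\ref{sec:ess}, and the sufficiency of $Q>0$
for stability are due to Haigh and Cannings; we follow the account of their results
in \cite{HW}. Timing games with rank-order rewards and unobserved actions are
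studied by Park and Smith \cite{ParkSmith}, and the deterministic limit of large
one-shot contests by Olszewski and Siegel \cite{OS}. In the proof of the main
theorem we combine two classical devices, band-limited majorants of a point mass
(see \cite{Vaaler}) and deconvolution kernels \cite{SC}. The comparison of Bernstein
polynomials with Gaussian convolutions is also used in \cite{HNP}, and \cite{GL}
exploits the fact that a Bernstein polynomial can be regular although its
coefficients oscillate.

\section{Preliminaries and Introductory Results}

Let $N\ge2$, $n:=N-1$ and $V_1<\dots<V_N$. Waiting costs one unit per unit of time.
Shifting all prizes has no strategic effect and scaling them only changes the unit
of time, so we always normalize to $V_N-V_1=1$. For $1\le k\le n$ put
\[
 x_k:=k/N,\qquad d_k:=V_{k+1}-V_k,\qquad W_k:=d_1+\dots+d_k,\qquad W_0:=0,
\]
and
\[
 m_k:=\max_{j\le k}d_j,\qquad \sigma_k:=\Big(\sum_{j\le k}d_j^2\Big)^{1/2},
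 \qquad \rho:=\frac1N\sum_{k=1}^n\sigma_k .
\]
Note that $m_k\le\sigma_k\le\sqrt{m_k}$. We write $w(x):=\sqrt{x(1-x)}$.

In round $j$ of the dynamic model $N-j+1$ players remain, and the ESS is the
exponential distribution with mean $(N-j)d_j$ (\cite{HaighCannings}; see
\cite[Section 2]{HW}). The $k$th exit therefore occurs at time
\begin{equation}\label{S}
 S_k=\sum_{j\le k}\frac{N-j}{N-j+1}\,d_j\,e_j,\qquad 1\le k\le n,
\end{equation}
where the $e_j$ are independent exponential variables of mean one.

In the static model a strategy is a probability distribution on $[0,\infty)$, which
we identify with its distribution function. A player who chooses $x$ against
$y_1,\dots,y_n$ pays $\min(x,\max_iy_i)$ and receives the prize of his rank, ties
being broken uniformly at random. The expected payoff of $H$ against
$H_1,\dots,H_n$ is denoted by $\J(H|H_1,\dots,H_n)\in[-\infty,\infty)$, and
$G^{\oplus r}$ stands for $r$ copies of $G$.

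Let $B_1<\dots<B_n$ be the order statistics of $n$ independent uniform variables on
$[0,1]$. The density of $B_j$ is
$\beta_j(u)=n\binom{n-1}{j-1}u^{j-1}(1-u)^{n-j}$. Define
\begin{equation}\label{R}
 R(u):=\E W_{\mathrm{Bin}(n,u)}=\sum_{j=1}^nd_j\PP\{B_j\le u\},\qquad
 f:=R'=\sum_{j=1}^nd_j\beta_j .
\end{equation}
The polynomial $f$ is positive on $[0,1]$ and has integral one. Hence
\[
 \tau(u):=\int_0^u\frac{f(v)}{1-v^n}\,dv
\]
maps $[0,1)$ increasingly onto $[0,\infty)$. Its inverse $G:=\tau^{-1}$ is a
distribution function with an exponentially decaying tail, and it solves
\begin{equation}\label{ode}
 G'=\frac{1-G^n}{f(G)},\qquad G(0)=0 .
\end{equation}
This is the candidate strategy of \cite{HaighCannings,HW}. For completeness we check
that there is no other, even among singular distributions.

\begin{lemma}\label{lem:nash}
The strategy $G$ is the unique symmetric Nash equilibrium of the static model, and
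every strategy earns $V_1$ against $G^{\oplus n}$.
\end{lemma}

\begin{proof}
Against $H^{\oplus n}$ the time $x$ earns
$\pi(x)=V_1+\bar R(x)-\int_0^x(1-H^n)\,dt$, where $\bar R(x)$ is the mean of $R$ over
$[H(x-),H(x)]$. To see this, generate the waiting times from uniform variables by
the quantile transform, and use those variables to break ties. For $H=G$,
\eqref{ode} gives $\pi\equiv V_1$.

Conversely, let $H$ be a symmetric equilibrium. At an atom $x$ we would have
$\pi(x+)>\pi(x)$, since $R$ is strictly increasing. So $H$ and $\pi$ are continuous,
$H(0)=0$, and $\pi$ is maximal on the support of $H$. If $b$ is in the support and
$H(a)=H(b)$ for some $0\le a<b$, then $H(b)<1$ and $\pi(a)>\pi(b)$, which is
impossible. The support is thus an interval starting at $0$. On it
$R(H(x))=\int_0^x(1-H^n)\,dt$, so $H$ solves \eqref{ode} there. As $G<1$ everywhere,
the support is $[0,\infty)$ and $H=G$.
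\end{proof}

The exit times in the static equilibrium are $T_k=\tau(U_k)$, $1\le k\le n$, where
$U_1<\dots<U_N$ are the order statistics of $N$ independent uniform variables. The
\emph{time evolutions} of the dynamic and the static model, and the deterministic
curve with which we compare them, are
\[
 X(t):=\frac1N\sum_{k=1}^n\one_{\{S_k\le t\}},\quad
 Y(t):=\frac1N\sum_{k=1}^n\one_{\{T_k\le t\}},\quad
 q_N(t):=\frac1N\sum_{k=1}^n\one_{\{W_k\le t\}} .
\]
Let $\|\cdot\|$ be the norm of $L^1([0,\infty),dt)$. Since the exit times are
ordered, $\|X-Y\|=N^{-1}\sum_k|S_k-T_k|$, and similarly for the other two pairs. We
define
\[
 D:=\inf\E\|X-Y\|,
\]
the infimum being over all couplings of $X$ and $Y$.

\section{Convergence in the dynamic model}

The size of the fluctuations of the dynamic model is measured by $\rho$.

\begin{proposition}\label{prop:dyn}
For every prize sequence,
\[
 \frac\rho3-\frac1N\le\E\|X-q_N\|\le\rho+\frac1N,\qquad
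 \Big|\E\|X-q_N\|-\sqrt{2/\pi}\,\rho\Big|\le\frac1N+\frac3N\sum_{k=1}^nm_k .
\]
\end{proposition}

\begin{proof}
Put $\xi_k:=\sum_{j\le k}d_j(e_j-1)$. By \eqref{S},
\begin{equation}\label{dynerr}
 \frac1N\sum_{k=1}^n\E|S_k-W_k-\xi_k|
 =\frac1N\sum_{j=1}^n\frac{N-j}{N-j+1}\,d_j\le\frac1N .
\end{equation}
We have $\E\xi_k^2=\sigma_k^2$ and
$\E\xi_k^4=3\sigma_k^4+6\sum_{j\le k}d_j^4\le9\sigma_k^4$. H\"older's inequality
gives
\begin{equation}\label{holder}
 \sigma_k/3\le\E|\xi_k|\le\sigma_k,
\end{equation}
which proves the first claim. For the second we use the mean central limit theorem
\cite[Theorem 1.1]{Goldstein}: if $\zeta_j$ are independent and centered, with total
variance $\sigma^2$, then the distribution function of $\sigma^{-1}\sum\zeta_j$ is
within $\sigma^{-3}\sum\E|\zeta_j|^3$ of the standard normal one in $L^1(\R)$. Since
$\E|e_j-1|^3\le3$, it follows that
$|\E|\xi_k|-\sqrt{2/\pi}\,\sigma_k|\le3\sigma_k^{-2}\sum_{j\le k}d_j^3\le3m_k$.
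\end{proof}

\section{Convergence in the static model}

In contrast, the static model obeys a bound that does not depend on the prizes.

\begin{proposition}\label{prop:stat}
For every prize sequence, $\E\|Y-q_N\|\le N^{-1/2}+1/n$.
\end{proposition}

\begin{proof}
We have $\tau(u)-R(u)=\int_0^uf(v)v^n(1-v^n)^{-1}dv\ge0$. Since
$\sum_k\PP\{U_k>v\}\le N(1-v)$ and $1-v^n\ge nv^n(1-v)$,
\begin{equation}\label{staterr}
 \frac1N\sum_{k=1}^n\E|T_k-R(U_k)|\le\int_0^1f(v)\frac{v^n(1-v)}{1-v^n}\,dv\le\frac1n .
\end{equation}
Take the $B_j$ independent of the $U_k$, and let $M_j:=\#\{k\le N:U_k<B_j\}$. By
\eqref{R},
\[
 \sum_{k=1}^n\E|R(U_k)-W_k|
 \le\sum_{j=1}^nd_j\,\E\sum_{k=1}^n\big|\one_{\{k>M_j\}}-\one_{\{k>j-1\}}\big|
 \le\sum_{j=1}^nd_j\,\E|M_j-j+1| .
\]
Given $B_j$, the variable $M_j$ is $\mathrm{Bin}(N,B_j)$. Its mean is therefore $j$
and its variance is $2N^2x_j(1-x_j)/(N+1)\le N/2$. Hence
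$\E|M_j-j+1|\le\sqrt{N/2+1}\le\sqrt N$, and the claim follows.
\end{proof}

We can now decide when the two models coincide in the limit.

\begin{theorem}\label{thm:general}
For every $N\ge2$ and every prize sequence,
\begin{equation}\label{twosided}
 \frac\rho3-\frac4{\sqrt N}\le D\le\rho+\frac4{\sqrt N},\qquad
 \Big|D-\sqrt{2/\pi}\,\rho\Big|\le\frac4{\sqrt N}+\frac3N\sum_{k=1}^nm_k .
\end{equation}
For a family of prize sequences indexed by $N$, we have $D\to0$ if and only if
$m_{\lfloor xN\rfloor}\to0$ for every $x\in(0,1)$.
\end{theorem}

\begin{proof}
Under every coupling, $\E\|X-Y\|$ differs from $\E\|X-q_N\|$ by at most
$\E\|Y-q_N\|$. Propositions \ref{prop:dyn} and \ref{prop:stat} thus give
\eqref{twosided}, and $D\to0$ is equivalent to $\rho\to0$. It remains to note that
$(1-x_k)m_k\le\rho\le\sqrt{m_k}+1-x_k$ for every $k$.
\end{proof}

In particular, if the prizes are obtained by normalizing $V(k/N)$ for a strictly
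increasing $V:[0,1]\to\R$, then $D\to0$ if and only if $V$ is continuous on $(0,1)$.
If $V$ is continuous on $[0,1]$, with $V(0)=0$ and $V(1)=1$, then $m_n\to0$ and
$q_N(t)\to V^{-1}(\min(t,1))$. By the two propositions and monotonicity in $t$, both
$X$ and $Y$ then tend to this limit uniformly, in probability. As
$G-1/N\le\E Y\le G$, so does $G$. This contains Corollary~3.3 and Proposition~4.2 of
\cite{HW}.

Next we look at regular prizes. Part (i) below applies to every strictly increasing
$\mathcal C^1$ prize function.

\begin{proposition}\label{prop:regular}
\leavevmode
\begin{enumerate}
\item[(i)] For each $\Lambda>1$ there are $c,C>0$ such that, for all large $N$, the
condition $m_n\le\Lambda/N$ implies $cN^{-1/2}\le D\le CN^{-1/2}$.
\item[(ii)] If $d_1\le\dots\le d_n$, then $D\le6N^{-1/2}$.
\item[(iii)] $D=0$ if and only if $(N-j)d_j$ does not depend on $j$.
\end{enumerate}
\end{proposition}

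\begin{proof}
(i) The upper bound follows from $\rho\le\sqrt{m_n}$. For the lower bound fix a small
$\varepsilon>0$, let $r=\lfloor\varepsilon N\rfloor$, and consider only the $r$
indices $k\ge N-r$. For these,
$\sigma_k\ge W_k/\sqrt N\ge(1-\Lambda\varepsilon)/\sqrt N$. The variable
$M_k':=\#\{j:B_j\le U_k\}$ is $\mathrm{Bin}(n,U_k)$ given $U_k$. Its mean is
$k-2k/(N+1)$ and its variance is at most $2(N+1-k)\le2r+2$. Therefore
\[
 \E|R(U_k)-W_k|\le\frac\Lambda N\,\E|M_k'-k|\le\frac\Lambda N\big(2+\sqrt{2r+2}\big).
\]
Use $|S_k-T_k|\ge|S_k-W_k|-|T_k-W_k|$ together with \eqref{dynerr}, \eqref{holder}
and \eqref{staterr}. We obtain
$\sqrt N D\ge\varepsilon\big((1-\Lambda\varepsilon)/3-\Lambda\sqrt{2\varepsilon}\big)-o(1)$,
and the constant is positive for small $\varepsilon$.

(ii) Here $\sigma_k^2\le d_k\le1/(N-k)$, so $\rho\le2N^{-1/2}$.

(iii) Let $b_r(u)=\binom nru^r(1-u)^{n-r}$. Then
$(1-u)f=\sum_{j=1}^n(N-j)d_jb_{j-1}$ and $1-u^n=\sum_{j=1}^nb_{j-1}$. The $b_r$ are
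linearly independent, so $G$ is exponential with mean $c$ exactly when
$(N-j)d_j=c$ for all $j$. In that case the spacings $T_j-T_{j-1}$, with $T_0=0$, are
independent exponentials with means $c/(N-j+1)$, in agreement with \eqref{S}.
Conversely, if $D=0$ then $T_1$ has the law of $S_1$. So $(1-G)^N$ is an exponential
function, and $G$ is exponential.
\end{proof}

\section{Stability in the $N$-player static model}\label{sec:ess}

We use the same definition of stability as \cite{HW}, which goes back to Palm
\cite{Palm}.

\begin{definition}
A strategy $H_*$ is an ESS if for every strategy $H\ne H_*$ either
$\J(H_*|H_*^{\oplus n})>\J(H|H_*^{\oplus n})$, or these payoffs are equal and
$\J(H_*|H_*^{\oplus(n-1)},H)>\J(H|H_*^{\oplus(n-1)},H)$.
\end{definition}

By Lemma \ref{lem:nash} only $G$ can be an ESS, and it is one exactly when
\[
 \Delta(H):=\J(G|G^{\oplus(n-1)},H)-\J(H|G^{\oplus(n-1)},H)>0
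 \quad\text{for all }H\ne G .
\]
Let $b(t):=f(G(t))/n$ and $Q:=2G^{n-1}+b'$. In \cite{HW} the function $Q$ appears in
a sufficient condition of second order. We show that it represents $\Delta$ exactly,
for all invaders, and that its sign can be read off from
\[
 F(u):=\frac{f(u)}{(1-u^n)^2},\qquad0\le u<1 .
\]

\begin{theorem}\label{thm:ess}
For every strategy $H$,
\begin{equation}\label{identity}
 \Delta(H)=\frac12\int_0^\infty Q\,(H-G)^2\,dt\in(-\infty,\infty].
\end{equation}
The static model has an ESS if and only if $F$ is nondecreasing on $[0,1)$, and the
ESS is then $G$.
\end{theorem}

\begin{proof}
Put $\alpha=H-G$, $\alpha(0-)=0$ and $\bar\alpha(x)=(\alpha(x-)+\alpha(x))/2$.
Consider a player who chooses $x$ against $G^{\oplus(n-1)}$ and $H$. He outlasts
$Z\sim\mathrm{Bin}(n-1,G(x))$ of the $G$-players. Independently, he is ranked above
the $H$-player with probability $G(x)+\bar\alpha(x)$, which adds $d_{Z+1}$ to his
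prize. We have $\E d_{Z+1}=b(x)$, and his expected cost is
$\int_0^x(1-G^{n-1}H)\,dt$. His payoff is $V_1$ when $\alpha=0$, so in general it is
\[
 V_1+b(x)\bar\alpha(x)+A(x),\qquad A(x):=\int_0^xG^{n-1}\alpha\,dt .
\]
As measures on $[0,\infty)$, $\bar\alpha\,d\alpha=\frac12d(\alpha^2)$. Also $b$ is
bounded, $b'$ is integrable and $\alpha(\infty)=0$. Integration by parts gives
\[
 -\int b\bar\alpha\,d\alpha=\frac12\int_0^\infty b'\alpha^2\,dt .
\]
Next write $\alpha=(1-G)-(1-H)$ in $A$, and apply Tonelli's theorem to the four
resulting integrals. Since $1-G$ is integrable, at most one of them is infinite, and
\[
 \int A\,dG-\int A\,dH=\int_0^\infty G^{n-1}\big((1-G)-(1-H)\big)^2dt .
\]
The sum of the last two displays is \eqref{identity}.

By \eqref{ode}, with $u=G(t)$,
\[
 Q(t)=\frac{P(u)}{nf(u)},\qquad
 P(u):=(1-u^n)f'(u)+2nu^{n-1}f(u)=(1-u^n)^3F'(u).
\]
The polynomial $P$ has finitely many zeros, because $P(1)>0$. If $F$ is
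nondecreasing, then $Q>0$ outside a finite set. Distinct distribution functions
differ on an interval, so $\Delta(H)>0$ for all $H\ne G$. Otherwise $Q<0$ on an open
interval in $(0,\infty)$. Let $\chi\not\equiv0$ be smooth with compact support in that
interval. Since $G'>0$, $H=G+\varepsilon\chi$ is a distribution function for small
$\varepsilon>0$, and $\Delta(H)<0$.
\end{proof}

We record the formula
\begin{equation}\label{fprime}
 f'(u)=n(n-1)\,\E[d_{Z+2}-d_{Z+1}],\qquad Z\sim\mathrm{Bin}(n-2,u),\quad N\ge3 .
\end{equation}
It shows that $f$, and hence $F$, is nondecreasing for convex prizes, which is the
existence result of \cite{HW}. The converse direction is as follows.

\begin{corollary}\label{cor:ess}
\leavevmode
\begin{enumerate}
\item[(i)] If $N\ge3$ and $d_2<d_1$, the static model has no ESS.
\item[(ii)] Let $V$ be continuous and strictly increasing on $[0,1]$, and let the
prizes be $V(k/N)$. If $V$ is convex, there is an ESS for every $N$. Otherwise there
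is an ESS for only finitely many $N$.
\end{enumerate}
\end{corollary}

\begin{proof}
For (i), $P(0)=n(n-1)(d_2-d_1)<0$. For (ii) we may assume that $V(0)=0$ and $V(1)=1$.
Then $R(u)\to V(u)$ by the law of large numbers. Since
$R(u)\le\int_0^uF\le(1-u^n)^{-2}R(u)$, also $\int_0^uF\to V(u)$ for $u<1$. If there
is an ESS for infinitely many $N$, then $V$ is a pointwise limit of convex functions
on $[0,1)$. By continuity it is convex on $[0,1]$.
\end{proof}

By (i), the threshold $N^*$ in \cite[Theorem 5.5]{HW} can be taken to be $3$, not only
for $x^\alpha$ but for every strictly concave $V$. The growth of $N^*$ as
$\alpha\to1$ discussed there concerns only the invader who quits at once.

\section{Convergence under evolutionary stability}

By Theorem \ref{thm:general}, a single large gap in the middle of the prize sequence
keeps the two models apart. Stability rules this out, because such a gap produces a
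peak in $f$. It does not rule out many moderately large gaps whose peaks overlap. The
main theorem says how far these can separate the models.

\begin{theorem}\label{thm:main}
Let $D_N^*$ be the supremum of $D$ over all sequences $V_1<\dots<V_N$ with
$V_N-V_1=1$ for which the static model has an ESS. Then, with $\kappa$ as in
\eqref{kappa},
\[
 \lim_{N\to\infty}(N\log N)^{1/4}D_N^*=\kappa .
\]
\end{theorem}

We prepare the proof with two facts about $B_j$. Hoeffding's inequality for the
binomial distribution gives
\begin{equation}\label{tail}
 \PP\{|B_j-x_j|>y\}\le2e^{-2ny^2},\qquad y>0 .
\end{equation}
Let $I(x,u):=x\log\frac xu+(1-x)\log\frac{1-x}{1-u}$. Stirling's formula gives
\begin{equation}\label{stirling}
 \beta_j(u)=\gamma_j\sqrt{\frac N{2\pi}}\,\frac{w(x_j)}{u(1-u)}\,e^{-NI(x_j,u)},
 \qquad|\log\gamma_j|\le\frac1{12j}+\frac1{12(N-j)} .
\end{equation}

\begin{lemma}\label{lem:crude}
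If $F$ is nondecreasing, then, with absolute constants,
\[
 f(u)\le\frac3{1-u},\qquad d_j\le C\sqrt{\frac{x_j}{N-j}},\qquad
 D=\sqrt{2/\pi}\,\rho+O(N^{-1/2}).
\]
\end{lemma}

\begin{proof}
The function $(1-v^n)/(1-v)$ is nondecreasing, so $f(v)\ge f(u)(1-v)^2/(1-u)^2$ for
$v\ge u$. Integrating over $[u,1]$ gives $1\ge f(u)(1-u)/3$. The second claim follows
from $d_j\beta_j(x_j)\le f(x_j)$ and \eqref{stirling}. It implies
$m_k\le C(N-k)^{-1/2}$, and the third claim follows from \eqref{twosided}.
\end{proof}

This lemma already gives $D_N^*=O(N^{-1/4})$. To gain the logarithm and the constant
we need a better bound on most of the gaps. Fix $0<\eta<1/20$, and put
\[
 L:=\log N,\qquad\delta:=L^{-2},\qquad\ell:=N^{-1/2+\eta},\qquad
 \lambda:=\frac{2\pi(1+\eta)}{\sqrt{(1-10\eta)NL}} .
\]
We take $N$ large in terms of $\eta$, and write $\Ot(a)$ for a quantity of absolute
value at most $CL^Ca$, where $C$ does not depend on $N$, the prizes or the indices.
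If $F$ is nondecreasing, Lemma \ref{lem:crude} gives
\begin{equation}\label{local}
 F(1-\delta/2)=\Ot(1),\qquad
 \sum_{j:\,|x_j-v|\le2\ell}d_j=\Ot(\ell)\quad\text{for }v\le1-\delta+\ell .
\end{equation}
Indeed, by \eqref{tail} the sum is at most twice the integral of $f$ over
$|u-v|\le3\ell$.

\begin{lemma}\label{lem:gap}
Suppose that $F$ is nondecreasing and $\delta\le x_k\le1-\delta$. With
$\omega_k:=F(x_k+\ell)-F(x_k-\ell)$,
\[
 d_k\le\lambda\,w(x_k)F(x_k)+\Ot\big(N^{-5\eta}\omega_k+N^{-1/2-\eta}\big).
\]
\end{lemma}

For bounded $g$ on $[0,1]$ define the norm
\[
 \Phi[g]:=\int_0^1\Big(\int_0^xw\,g^2\,dy\Big)^{1/2}dx .
\]
Then $\kappa=2\sup_a\Phi[\one_{[a,1]}]/(1-a)$. If $g\ge0$ is nondecreasing, every set
$\{g>t\}$ is empty or an interval ending at $1$. Minkowski's inequality applied to
$g=\int_0^\infty\one_{\{g>t\}}dt$ therefore gives
\begin{equation}\label{mink}
 \Phi[g]\le\frac\kappa2\int_0^1g\,dx .
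\end{equation}

\begin{lemma}\label{lem:construct}
Let $g$ be smooth on $[0,1]$, with $g>0$, $g'>0$ and $\int_0^1g=1$. For all large $N$
there is a prize sequence with $f'>0$ on $[0,1]$, such that these sequences satisfy
\[
 \liminf_{N\to\infty}(NL)^{1/4}\rho\ge\sqrt{2\pi(1-\eta)}\,\big(\Phi[g]-\eta\big).
\]
\end{lemma}

The two lemmas are proved in Appendices \ref{app:gap} and \ref{app:construct}.

\begin{proof}[Proof of Theorem \ref{thm:main}]
We begin with the upper bound. Suppose there is an ESS, so that $F$ is nondecreasing.
All error terms below are uniform over such prize sequences. Put
\[
 F_*(u):=F(\min(u,1-\delta/2)),\qquad
 \Gamma(x):=\Big(\int_0^{\min(x,1)}wF_*^2\,du\Big)^{1/2}.
\]
Since $(1-u^n)^2F_*\le f$, \eqref{local} gives
$\int_0^1F_*\le1+2\int_0^1u^nF_*\,du=1+o(1)$.

Let $x_k\le1-\delta$, and let $\sum'$ denote summation over the $j\le k$ with
$x_j\ge\delta$. By Lemma~\ref{lem:crude} the omitted indices contribute at most
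$C\sqrt{\delta/N}=o((NL)^{-1/2})$ to $\sigma_k^2$. By \eqref{local},
\[
 {\sum}'d_j\omega_j
 \le\int_0^{1-\delta+\ell}F'(v)\sum_{j:\,|x_j-v|\le\ell}d_j\,dv=\Ot(\ell).
\]
Multiplying the bound of Lemma \ref{lem:gap} for $d_j$ by $d_j$ and summing, we get
\[
 \sigma_k^2\le\lambda{\sum}'d_jw(x_j)F(x_j)+o\big((NL)^{-1/2}\big).
\]
For $j$ in this sum and $|u-x_j|\le\ell$ we have
\[
 w(x_j)F(x_j)\le(1+o(1))\,w(u+\ell)F_*(u+\ell),\qquad f(u)\le F_*(u+\ell).
\]
Integrate the first inequality against $d_j\beta_j(u)$ over this interval, on which
$\beta_j$ has mass $1-o(1)$ by \eqref{tail}. Then sum over $j$, and use
$\sum'd_j\beta_j\le f$ and the second inequality. This shows that
$\sum'd_jw(x_j)F(x_j)\le(1+o(1))\Gamma(x_k+2\ell)^2$. Hence
\[
 \sigma_k\le(1+o(1))\sqrt\lambda\,\Gamma(x_k+2\ell)+o\big((NL)^{-1/4}\big).
\]
For $x_k>1-\delta$ we use $\sigma_k\le\sqrt{m_k}\le C(N-k)^{-1/4}$. These indices
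contribute $O(\delta^{3/4}N^{-1/4})=o((NL)^{-1/4})$ to $\rho$. Finally, $\Gamma$ is
nondecreasing and $\Gamma(1)=\Ot(1)$, so by \eqref{mink}
\[
 \frac1N\sum_{k=1}^n\Gamma(x_k+2\ell)\le\Phi[F_*]+2\ell\,\Gamma(1)\le\frac\kappa2+o(1).
\]
Thus $\rho\le\sqrt\lambda\,\kappa/2+o((NL)^{-1/4})$, and Lemma \ref{lem:crude} yields
\[
 \limsup_{N\to\infty}(NL)^{1/4}D_N^*\le\kappa\,(1+\eta)^{1/2}(1-10\eta)^{-1/4}.
\]

For the lower bound, choose $a$ nearly attaining the supremum in \eqref{kappa}, and
approximate $\one_{[a,1]}/(1-a)$ in $L^2$ by a function $g$ as in
Lemma~\ref{lem:construct}, so that $\Phi[g]\ge\kappa/2-\eta$. The resulting prize
sequences have $f'>0$, so they admit an ESS by Theorem \ref{thm:ess}. By
Lemma~\ref{lem:crude},
\[
 \liminf_{N\to\infty}(NL)^{1/4}D_N^*\ge\sqrt{1-\eta}\,(\kappa-4\eta).
\]
Letting $\eta\to0$ completes the proof.
\end{proof}

\appendix

\section{Bounding a single prize gap}\label{app:gap}

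In this appendix we prove Lemma \ref{lem:gap}. We integrate $f=\sum d_j\beta_j$
against a test function that undoes the smoothing by the $\beta_j$ up to a certain
frequency.

Choose an even smooth function $0\le\chi_0\le1$, supported in $(-\frac12,\frac12)$,
with $\int\chi_0\ge1/(1+\eta)$. Let $\chi:=\chi_0*\chi_0/(\int\chi_0)^2$ and
$h(y):=\int\chi(\xi)e^{\ii\xi y}d\xi$. Then $h\ge0$ and $h(0)=1$, and Plancherel's
theorem gives $\int h\le2\pi(1+\eta)$. Put $K:=\sqrt{(1-10\eta)L}$ and
\[
 \psi(y):=\int_{-1}^1\chi(\xi)\,e^{K^2\xi^2/2}\,e^{\ii K\xi y}\,d\xi .
\]
This function is real. If $\zeta$ is a standard normal variable, then
\begin{equation}\label{deconv}
 \E\psi(y+\zeta)=h(Ky),\qquad\text{and hence}\qquad\int\psi=\frac1K\int h .
\end{equation}
Since $e^{K^2/2}=N^{1/2-5\eta}$, repeated integration by parts shows that, for each
fixed $p\ge0$,
\begin{equation}\label{decay}
 \psi(y)=\Ot\big(N^{1/2-5\eta}(1+|y|)^{-p}\big).
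\end{equation}
Let $s:=w(x_k)/\sqrt N$ and $\Psi(u):=\psi((u-x_k)/s)$. We have $\ell/s\ge N^\eta$.
By \eqref{decay}, both the supremum and the integral of $|\Psi|$ over $|u-x_k|>\ell$
are $O(N^{-2})$. Moreover,
\[
 \int_\R|\Psi|=\Ot(N^{-5\eta}),\qquad0\le\int_\R\Psi\le\lambda\,w(x_k).
\]

We first bound $\int_0^1\Psi f$ from above. On $|u-x_k|\le\ell$ we have
$u^n\le e^{-n\delta/2}$. By \eqref{local} and monotonicity of $F$, it follows that
$|f(u)-F(x_k)|\le\omega_k+O(N^{-1})$ there. Since $\int_0^1f=1$ and $F(x_k)=\Ot(1)$,
\begin{equation}\label{above}
 \int_0^1\Psi f\,du\le\lambda\,w(x_k)F(x_k)+\Ot\big(N^{-5\eta}\omega_k+N^{-1}\big).
\end{equation}

For a bound from below we write $\int_0^1\Psi f=\sum_jd_j\E\Psi(B_j)$. If
$|x_j-x_k|>2\ell$, then $\E\Psi(B_j)=O(N^{-1})$ by \eqref{tail} and \eqref{decay}.
Suppose instead that $|x_j-x_k|\le2\ell$, and let $|u-x_j|\le\ell$. Taylor's formula
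in the first argument of $I$ gives $I(x_j,u)=(u-x_j)^2/(2w(z)^2)$ for some $z$ between
$u$ and $x_j$. The points $u,x_j,z$ are within $3\ell$ of $x_k$ and at distance at
least $\delta/2$ from $0$ and $1$. At each of them $w$ therefore equals
$(1+\Ot(\ell))w(x_k)$, and \eqref{stirling} becomes
\[
 \beta_j(u)=\big(1+\Ot(N\ell^3)\big)\frac1{s\sqrt{2\pi}}\,e^{-(u-x_j)^2/(2s^2)} .
\]
Both $B_j$ and $x_j+s\zeta$ fall outside $[x_j-\ell,x_j+\ell]$ with probability
$O(N^{-1})$. Their laws are thus within $\Ot(N\ell^3)=\Ot(N^{-1/2+3\eta})$ in total
variation. By \eqref{deconv} and \eqref{decay},
\[
 \E\Psi(B_j)=h\big(K(x_j-x_k)/s\big)+\Ot(N^{-2\eta}).
\]
The main term is nonnegative, and equals $1$ for $j=k$. By \eqref{local} the gaps in
question have total size $\Ot(\ell)$. Hence
\[
 \int_0^1\Psi f\,du\ge d_k-\Ot(N^{-2\eta}\ell)=d_k-\Ot(N^{-1/2-\eta}).
\]
Together with \eqref{above} this proves the lemma. \qed

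\section{Stable prize sequences with large gaps}\label{app:construct}

In this appendix we prove Lemma \ref{lem:construct}. Constants may depend on $g$,
$\eta$ and the cutoffs chosen next, but not on $N$.

Choose finitely many disjoint compact intervals $I_\nu\subset(0,1)$, and smooth
functions $g_\nu$ on $\R$, supported in $I_\nu$, with $0\le g_\nu<g$ on $[0,1]$. Put
$w_\nu:=\min_{I_\nu}w$. By taking the intervals short, with union of measure close to
one, and $g_\nu$ close to $g$ on most of $I_\nu$, we arrange that
\begin{equation}\label{approx}
 \int_0^1\Big|wg^2-\sum_\nu w_\nu g_\nu^2\Big|\,dx\le\eta^2 .
\end{equation}
Define the periods $p_\nu:=\lfloor2\pi(1-\eta)w_\nu\sqrt{N/L}\rfloor$ and the gaps
\begin{equation}\label{gaps}
 d_j:=\frac1N\Big(g(x_j)+\sum_\nu g_\nu(x_j)\big(p_\nu\one_{\{p_\nu\mid j\}}-1\big)\Big).
\end{equation}
The gaps are positive. Since $p_\nu/N\to0$, their sum tends to $\int g=1$ by
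convergence of Riemann sums. Normalizing them does not affect the assertions of the
lemma, so we work with \eqref{gaps} as it stands. Uniformly in $k$,
\begin{align*}
 \sigma_k^2&\ge\sum_\nu\frac{p_\nu^2}{N^2}\sum_{j\le k,\ p_\nu\mid j}g_\nu(x_j)^2\\
 &=\frac{2\pi(1-\eta)}{\sqrt{NL}}\Big(\int_0^{x_k}\sum_\nu w_\nu g_\nu^2\,dx+o(1)\Big).
\end{align*}
With \eqref{approx} this gives the stated bound on $\rho$.

It remains to show that $f'>0$. We insert \eqref{gaps} into \eqref{fprime}, where
$Z\sim\mathrm{Bin}(N-3,u)$. The term $g(x_j)/N$ contributes at least
$\frac12\min g'>0$ for large $N$. It suffices to prove that each $\nu$ contributes
$o(1)$, uniformly in $u\in[0,1]$. Fix $\nu$ and write $p=p_\nu$. Then
\[
 p\one_{\{p\mid j\}}-1=\sum_\theta e^{\ii\theta j},
\]
where $\theta=2\pi l/p$ runs over the nonzero multiples of $2\pi/p$ in $(-\pi,\pi]$.
The contribution of one frequency to $f'(u)$ has modulus at most
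\[
 N\big|\E\big[\varphi(Z/N)e^{\ii\theta Z}\big]\big|,\qquad
 \varphi(x):=e^{\ii\theta}g_\nu(x+2/N)-g_\nu(x+1/N).
\]
Since $|\theta|\ge1/N$, the function $\varphi$ and its first four derivatives are
$O(|\theta|)$. Replace $\varphi$ by its Taylor polynomial of degree three at $u$. As
$\E|Z/N-u|^4=O(N^{-2})$, the total error over all frequencies is $O(p/N)=o(1)$.

The Taylor polynomial vanishes unless $u$ is within $2/N$ of $I_\nu$, so we may assume
that $u(1-u)\ge w_\nu^2-2/N$. At $Z/N$ the polynomial is a linear combination of
$N^{-r}(Z)_r$, $0\le r\le3$, with coefficients $O(|\theta|)$. Here $(Z)_r$ is the
falling factorial. The binomial generating function gives
\begin{align*}
 \big|\E\big[N^{-r}(Z)_re^{\ii\theta Z}\big]\big|
 &\le|1-u+ue^{\ii\theta}|^{N-6}\\
 &\le\exp\big(-2(N-6)u(1-u)\sin^2(\theta/2)\big).
\end{align*}
Choose $\theta_0>0$ so that $2\sin^2(\theta/2)\ge(1-\eta)\theta^2/2$ for
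$|\theta|\le\theta_0$. Frequencies with $|\theta|>\theta_0$ contribute an amount
exponentially small in $N$. For the others, the choice of $p$ gives
$Nw_\nu^2\theta^2\ge l^2L/(1-\eta)^2$. Since $1/(1-\eta)>1+\eta$, the last
exponential is at most $N^{-(1+\eta)l^2/2}$ for large $N$. As
$|\theta|=O(|l|\sqrt{L/N})$, these frequencies contribute at most
\[
 C\sqrt{NL}\sum_{l\ge1}l\,N^{-(1+\eta)l^2/2}=O\big(\sqrt L\,N^{-\eta/2}\big)=o(1).
\]
Thus $f'>0$ on $[0,1]$ for all large $N$. \qed

\begin{thebibliography}{99}

\bibitem{BishopCannings} D.~T. Bishop and C.~Cannings, \emph{A generalized war of
attrition}, J. Theoret. Biol. \textbf{70} (1978), 85--124.

\bibitem{Goldstein} L.~Goldstein, \emph{Bounds on the constant in the mean central
limit theorem}, Ann. Probab. \textbf{38} (2010), 1672--1689.

\bibitem{GL} C.~S. G\"unt\"urk and W.~Li, \emph{Approximation with one-bit
polynomials in Bernstein form}, arXiv:2112.09183.

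\bibitem{HaighCannings} J.~Haigh and C.~Cannings, \emph{The $n$-person war of
attrition}, Acta Appl. Math. \textbf{14} (1989), 59--74.

\bibitem{HW} P.~Helgesson and B.~Wennberg, \emph{The $N$-player war of attrition in
the limit of infinitely many players}, arXiv:1212.5518.

\bibitem{HNP} O.~Holtz, F.~Nazarov and Y.~Peres, \emph{New coins from old, smoothly},
arXiv:0808.1936.

\bibitem{Maynard} J.~Maynard Smith, \emph{The theory of games and the evolution of
animal conflicts}, J. Theoret. Biol. \textbf{47} (1974), 209--221.

\bibitem{OS} W.~Olszewski and R.~Siegel, \emph{Large contests}, Econometrica
\textbf{84} (2016), 835--854.

\bibitem{Palm} G.~Palm, \emph{Evolutionary stable strategies and game dynamics for
$n$-person games}, J. Math. Biol. \textbf{19} (1984), 329--334.

\bibitem{ParkSmith} A.~Park and L.~Smith, \emph{Caller Number Five and related timing
games}, Theoret. Econ. \textbf{3} (2008), 231--256.

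\bibitem{SC} L.~A. Stefanski and R.~J. Carroll, \emph{Deconvoluting kernel density
estimators}, Statistics \textbf{21} (1990), 169--184.

\bibitem{Vaaler} J.~D. Vaaler, \emph{Some extremal functions in Fourier analysis},
Bull. Amer. Math. Soc. \textbf{12} (1985), 183--216.

\end{thebibliography}
\end{document}
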